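# Byzantine-Robust Federated Learning with Optimal Statistical Rates Is Computationally Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the optimal statistical rates of Byzantine-robust federated learning cannot be reached in polynomial time. The proof assumes the hardness of learning parity with noise and a fine-grained conjecture on noisy polynomial interpolation. The bounds hold for a *fixed* Byzantine fraction $\epsilon$, for any number of workers and rounds, and for all algorithms. With Gaussian gradients in dimension $d$ and $n$ samples per worker, time $d^a$ forces error $\Omega(\epsilon\sqrt{\log(1/\epsilon)}/(a\sqrt n))$. Together with known algorithms, this identifies the cost of the minimax error $O(\epsilon/\sqrt n)$ as $d^{\Theta(\sqrt{\log(1/\epsilon)})}$. With sub-Gaussian gradients, every polynomial-time protocol loses a power of $1/\epsilon$.

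## 1 Introduction

In federated learning (FL), $m$ workers with $n$ samples each help a server fit a model in $\mathbb R^d$. A fraction $\epsilon$ of the workers may be Byzantine, and a single such worker can ruin plain averaging.

Yin et al. (2018) proved that every protocol has error $\Omega(\epsilon/\sqrt n+\sqrt{d/mn})$, even for Gaussian gradients. Their own protocols lose a factor $\sqrt d$. Zhu et al. (2023) removed this factor using high-dimensional robust estimators. They reach $\sqrt{\epsilon/n+d/mn}$ up to a logarithm, which is optimal when only the covariance is bounded.

For light-tailed gradients, a better dependence on $\epsilon$ is statistically possible. The Tukey median attains the bound of Yin et al. in the Gaussian case (Chen et al., 2018), but no efficient estimator is known to do so. The standard polynomial-time estimators lose a factor $\sqrt{\log(1/\epsilon)}$ for Gaussians (Diakonikolas et al., 2016) and a power of $1/\epsilon$ for general sub-Gaussian laws (Diakonikolas et al., 2025). The evidence that these losses are necessary comes from restricted models, chiefly statistical queries (Diakonikolas et al., 2017). Such evidence can mislead, including in robust estimation (Jia and Vijayaraghavan, 2026). This leaves the question:

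> *For a fixed Byzantine fraction, and with as many workers as it likes, can a polynomial-time protocol attain the optimal statistical rate? If not, how much accuracy does a given running time buy?*

**Our Contribution.** We answer the first question negatively and quantify the second, by a reduction from two cryptographic problems. Table 1 summarizes the results.

- For Gaussian gradients, the factor $\sqrt{\log(1/\epsilon)}$ is necessary in polynomial time. Removing it takes time $d^{\Omega(\sqrt{\log(1/\epsilon)})}$, which matches the exponent in the algorithm of Diakonikolas et al. (2017).
- For sub-Gaussian gradients, time $d^a$ forces error $(\epsilon/n)^{1-\Omega(1/a)}$, even if the adversary never sees the honest data.
- With a Byzantine majority and honest fraction $\beta$, time $d^a$ forces error $\beta^{-\Omega(1/a)}$, even if the server may output a list of models.

Setting $n=1$ gives the same statements for robust and list-decodable mean estimation. We know of no earlier reduction for these problems that covers a fixed $\epsilon$ and an unrestricted number of samples.

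| Gradients, adversary | Error in unbounded time | Known algorithms | Lower bound in time $d^a$ |
|---|---|---|---|
| Gaussian, adaptive | $\epsilon/\sqrt n$ | $\epsilon\sqrt{\log(1/\epsilon)/n}$ in polynomial time; $\epsilon/\sqrt n$ in time $d^{O(\sqrt{\log(1/\epsilon)})}$ | $\epsilon\sqrt{\log(1/\epsilon)}/(a\sqrt n)$ |
| Sub-Gaussian, static | $\epsilon\sqrt{\log(1/\epsilon)/n}$ | $\epsilon^{1-1/k}/\sqrt n$ in time $d^{\mathrm{poly}(k)}$ | $(\epsilon/n)^{1-\Omega(1/a)}$ |
| Sub-Gaussian, static majority, $n=1$ | $\sqrt{\log(1/\beta)}$ | $\beta^{-O(1/k)}$ in time $d^{\mathrm{poly}(k)}$ | $\beta^{-\Omega(1/a)}$ |

*Table 1: Errors when $m$ is large, omitting constants (which may depend on $k$). The middle columns are known upper bounds, attributed in Appendix A. The last column is proved here.*

The results are conditional. Learning parity with noise (LPN) is a standard assumption. Noisy polynomial interpolation is an old problem (Naor and Pinkas, 1999), but we use it with constant degree and long lists, a regime that has been studied less. We do not derive its hardness from LPN, lattice problems or planted clique.

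## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\phi$ for the standard normal density, and $\mathbb F_q$ for the field of size $q$, always a power of two. Logarithms are natural. A law with mean $\mu$ is *sub-Gaussian* if $\mathbb E e^{\langle u,z-\mu\rangle}\le e^{\|u\|^2/2}$ for all $u$. The quantities $\epsilon,\beta,n$ are fixed while $d\to\infty$, and constants in running times may depend on them arbitrarily.

**FL Pipeline.** Each of $m$ workers holds $n$ i.i.d. samples from a law $p^\star$. The loss is $f(w;z)=\frac12\|w-z\|^2$, so the optimum $w^\star$ is the mean of $p^\star$. This loss is smooth and strongly convex, and its gradient noise is $w^\star-z$.

A protocol may be randomized and may use any number of rounds and arbitrary messages. It chooses the number of workers $m=m(d)\ge d$. Its running time is the total work of all machines, including reading the data. Real numbers are read to polylogarithmically many bits. The fixed one-dimensional laws used below can be sampled to this precision in polylogarithmic time, with negligible error.

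**Threat Model.** An *adaptive* adversary inspects all the data and then replaces the data of at most $\epsilon m$ workers. A *static* adversary fixes the corrupted workers and their data before the honest data are drawn. In both cases the corrupted workers then follow the protocol. Lower bounds against these adversaries also hold against workers who send arbitrary messages.

**Defense objective.** A protocol *has error $\Delta$* on a class of laws if $\|\hat w-w^\star\|\le\Delta$ with probability at least $2/3$. This must hold for all large $d$, every law in the class and every allowed adversary. With a Byzantine majority, the protocol outputs a list, and one entry must satisfy this bound.

## 3 Computational Lower Bounds for Byzantine-Robust Protocols

We first state the assumptions and the reduction shared by all results. We then treat Gaussian and sub-Gaussian gradients in turn.

### 3.1 Hardness assumptions

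Algorithms may be randomized and non-uniform. A *noise symbol* in $\mathbb F_q$ is set to $0$ with probability $1/2$ and is otherwise drawn uniformly from $\mathbb F_q$.

**Assumption 1 (LPN; Blum et al., 1993; Ishai et al., 2009).** Fix $q$. Let $A\in\mathbb F_q^{L\times\lambda}$ and $b\in\mathbb F_q^\lambda$ be uniform, with $L=\mathrm{poly}(\lambda)$, and let $e$ consist of independent noise symbols. No polynomial-time algorithm distinguishes $(A,Ab+e)$ from uniform with non-negligible advantage.

The second problem has parameters $2\le t<q$, $\ell$ and $\lambda$. Draw a uniform polynomial $P$ of degree less than $t$ with coefficients in $\mathbb F_q^\lambda$. For each $\alpha\in\mathbb F_q$, draw a list $v_{\alpha,1},\dots,v_{\alpha,\ell}$ of independent uniform vectors in $\mathbb F_q^\lambda$. Overwrite the entry at a uniform position $s_\alpha$ by $P(\alpha)$. The task is to find $P$ from the lists. Identifying $\mathbb F_q^\lambda$ with the field of size $q^\lambda$, this is noisy polynomial interpolation.

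**Assumption 2 (Noisy polynomial interpolation).** There is $\gamma\in(0,1]$ with the following property. For all fixed $2\le t<q$ there is $\kappa\in(0,1]$ such that, with $\lambda=\lceil\ell^\kappa\rceil$, no algorithm of running time $O(\ell^{\gamma t})$ finds $P$ with probability at least $1/3$ for all large $\ell$.

For $t=q-1$ this is a weak form of the planted $q$-XOR conjecture (Agrawal et al., 2024). The best general attack we know is meet-in-the-middle, in time about $\ell^{t/2}$ (Bleichenbacher and Nguyen, 2000). Proposition B.2 shows that this exponent is optimal for generic algorithms.

Linearization attacks in the style of Coppersmith and Sudan (2003) apply once $\kappa$ exceeds roughly $t/q$. This is why $\kappa$ is allowed to depend on $q$ and $t$.

Throughout, we set $c_0=\gamma/1200$.

### 3.2 Description of the main reduction

One interpolation instance can be turned into any polynomial number of samples.

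> **Algorithm 1: Generating one sample**
>
> **Require:** the lists $(v_{\alpha,j})$.
> 1. Draw a fresh uniform $b\in\mathbb F_q^\lambda$ and fresh noise symbols $e_{\alpha,j}$.
> 2. Output the $q\times\ell$ array $y_{\alpha,j}=\langle b,v_{\alpha,j}\rangle+e_{\alpha,j}$.

Under LPN, the entries that come from random vectors look independent and uniform. The planted entries form a noisy Reed–Solomon codeword. The output therefore imitates the following law.

**Definition 3.1.** For $s\in[\ell]^{\mathbb F_q}$, the law $Q_s$ on $\mathbb F_q^{q\times\ell}$ is defined as follows. Draw a uniform polynomial $p$ over $\mathbb F_q$ of degree less than $t$. Set $y_{\alpha,s_\alpha}=p(\alpha)+e_\alpha$, with independent noise symbols $e_\alpha$. All other entries are independent and uniform.

**Lemma 3.2.** Suppose Assumptions 1 and 2 hold. Let $a\ge1$, $t=\lceil(a+3)/\gamma\rceil$ and $q>t$. No algorithm of running time $O(\ell^{a+2})$ does the following for all large $\ell$ and every $s$: from $O(\ell^a)$ samples of $Q_s$, it outputs $O(\ell^a)$ guesses such that, with probability at least $1/2$, one guess agrees with $s$ in at least $t$ coordinates.

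The proof is in Appendix B. From now on $d=q\ell$, and $\mathbf 1_s\in\mathbb R^d$ is the indicator of the $q$ planted positions. Each theorem converts samples of $Q_s$ into contaminated data whose honest mean is a multiple of $\mathbf 1_s$.

### 3.3 Tight lower bound for Gaussian gradients

**Theorem 3.3.** Suppose Assumptions 1 and 2 hold. Let $n\ge1$, $\epsilon\in(0,1/2)$ and $1\le a\le c_0\log(1/\epsilon)$. Against an adaptive adversary, no protocol of running time $O(d^a)$ has error
$$\frac{c_0}{a}\cdot\frac{\epsilon\sqrt{\log(1/\epsilon)}}{\sqrt n}$$
on the class $\{N(w^\star,I_d)\}$.

We prove Theorem 3.3 in Appendix C. It has two consequences.

First, no polynomial-time protocol has error $o(\epsilon\sqrt{\log(1/\epsilon)/n})$ as $\epsilon\to0$.

Second, consider a protocol with the minimax guarantee $C(\epsilon/\sqrt n+\sqrt{d/mn})$, where $C\ge1$. With $m=\lceil d/\epsilon^2\rceil$ its error is at most $2C\epsilon/\sqrt n$. For small $\epsilon$, its time exponent must therefore be at least $c_0\sqrt{\log(1/\epsilon)}/(2C)$.

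Some adaptivity is necessary here. For identity covariance and purely additive corruption, error $O(\epsilon/\sqrt n)$ is achievable in polynomial time (Diakonikolas et al., 2018a).

The proof approximates the score $\sum_\alpha x_\alpha$ of a Gaussian shift by products of more than $t$ coordinates. The score has size $\sqrt q$, while the $L^1$ error is only $O(t)$. Each product can be planted using $Q_s$, and the coefficients have total size $e^{O(q)}$. We can thus take $q\asymp\log(1/\epsilon)$ and hide a shift that is $\sqrt q/t$ times larger than $\epsilon$.

### 3.4 Polynomial gaps for sub-Gaussian gradients

**Theorem 3.4.** Suppose Assumptions 1 and 2 hold. For every $a\ge1$ there is $\epsilon_0>0$ such that the following hold on the sub-Gaussian class, against a static adversary.

**(a)** For $n\ge1$ and $0<\epsilon\le\epsilon_0$, no protocol of running time $O(d^a)$ has error $(\epsilon/n)^{1-c_0/a}$.

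**(b)** Let $n=1$, and suppose only that at least $\beta m$ workers are honest, where $0<\beta\le\epsilon_0$. No protocol of running time $O(d^a)$ outputs a list with error $\beta^{-c_0/a}$.

The proof is in Appendix D. For fixed $n$, part (a) exceeds the statistically achievable error by a power of $1/\epsilon$. Part (b) gives a polynomial error where unbounded time gives $O(\sqrt{\log(1/\beta)})$. Known algorithms achieve any fixed exponent loss in some polynomial time, but no single polynomial suffices for all of them.

The linear exponent in Assumption 2 is needed only for the quantitative dependence on $a$. Suppose merely that for every $a$ there is a $t$ for which time $O(\ell^a)$ fails for all $q>t$. The same proofs then give both theorems for small $\epsilon$ and $\beta$, with $c_0/a$ replaced by a positive constant depending on $a$.

## 4 Conclusion

Under two cryptographic assumptions, we determined the time exponent of minimax-optimal Byzantine learning with Gaussian gradients. We also showed that sub-Gaussian gradients force a polynomial loss.

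Two questions remain open. Can Assumption 2 be replaced by LPN or a lattice assumption while keeping $\epsilon$ fixed? And is the error $\sqrt{\epsilon/n}$ of Zhu et al. (2023) the limit of polynomial time when only a fixed number of moments is bounded? Our reduction does not address the second question, because its honest data are sub-Gaussian.

---

# Supplementary Material

## A Related Work

**Upper bounds.** The entries of Table 1 come from applying a robust mean estimator to the workers' local means. The rates in unbounded time are due to Chen et al. (2018) and Steinhardt et al. (2018). The Gaussian algorithms are from Diakonikolas et al. (2016, 2017). The sub-Gaussian algorithms combine Kothari et al. (2018) with Diakonikolas et al. (2025). Our proofs use none of these results.

**Comparison with statistical query bounds.** Diakonikolas et al. (2017, 2018b) derive the corresponding gaps for statistical query algorithms, by hiding a moment-matching law along a dense direction. The idea of making low-order statistics uninformative is theirs. We hide a $t$-wise independent law on constantly many coordinates. This can be sampled by a reduction that does not know the coordinates, so the conclusion applies to every algorithm.

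**Comparison with earlier reductions.** Hopkins and Li (2019) prove that certifying bounded moments is hard under the small-set expansion hypothesis. Their hardness of *estimation* concerns resilient laws and uses a strengthened hypothesis. Brennan and Bresler (2020) prove a sample lower bound for robust *sparse* mean estimation, which disappears with polynomially many samples.

Reductions from continuous LWE (Bruna et al., 2021; Gupte et al., 2022) give hardness for Gaussian mixtures. Those instances oscillate at high frequency and are not close to a shifted Gaussian. Bangachev et al. (2024) and Bresler and Harbuzova (2026) relate LPN, sparse parities and tensor problems.

**Origin of the techniques.** Planting a small linear dependency in an LPN matrix, to create a hidden function of few coordinates, is due to Applebaum et al. (2010). Agrawal et al. (2024) combine planted XOR with LPN in this way. We plant an entire low-rate code, so that every large subset of the hidden coordinates carries a relation. The use of a polynomial derivative bound in Lemma C.1 is dual to the approximate-degree argument of Nisan and Szegedy (1994).

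## B Proof of Lemma 3.2

Suppose that an algorithm $\mathcal A$ as in the lemma exists. Take $\kappa$ from Assumption 2, and run $\mathcal A$ on $N=O(\ell^a)$ outputs of Algorithm 1.

**Step 1: the samples are indistinguishable from $Q_s^{\otimes N}$.** Fix $s$. Except with probability $q^{t-\lambda}=o(1)$, the $t$ coefficients of $P$ are linearly independent. Condition on such a $P$, and extend its coefficients to a basis of $\mathbb F_q^\lambda$.

In this basis, write each non-planted vector as $(v',v'')\in\mathbb F_q^t\times\mathbb F_q^{\lambda-t}$. In the dual basis, write the $i$-th secret as $(p_i,b_i'')$. All these parts are independent and uniform.

View $p_i$ as the coefficient vector of a polynomial. The planted entries of sample $i$ are then $p_i(\alpha)$ plus noise. The non-planted entries form the vector
$$A'p_i+(A''b_i''+e_i),$$
where $A'$ and $A''$ have rows $v'$ and $v''$.

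The matrix $A''$ is uniform, with $\lambda-t$ columns and $q(\ell-1)=\mathrm{poly}(\lambda)$ rows. Replace the vectors $A''b_i''+e_i$ by uniform vectors, one at a time. Two consecutive hybrids can be simulated from one LPN challenge with matrix $A''$, since the simulator can draw all the other secrets itself. By Assumption 1, the first and last hybrids are indistinguishable in time $\mathrm{poly}(\ell)$, even given $s$.

The last hybrid is exactly $Q_s^{\otimes N}$. Given $s$, the success of $\mathcal A$ can be checked in polynomial time. Hence $\mathcal A$ succeeds on the outputs of Algorithm 1 with probability at least $1/2-o(1)$.

**Step 2: the solution is unique.** Fix an index vector $j\ne s$, and choose $\alpha$ with $j_\alpha\ne s_\alpha$. Suppose the entries selected by $j$ lie on a polynomial of degree less than $t$. Since $q>t$, the independent uniform vector $v_{\alpha,j_\alpha}$ must then equal a value determined by $t$ other entries. This has probability $q^{-\lambda}$.

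By a union bound, with probability $1-\ell^qq^{-\lambda}=1-o(1)$, the only polynomial of degree less than $t$ that meets every list is $P$.

**Step 3: recovering $P$.** For each guess of $\mathcal A$ and each $t$-subset of $\mathbb F_q$, interpolate through the guessed entries. Output a resulting polynomial that meets every list. By Steps 1 and 2, this is $P$ with probability at least $1/2-o(1)$.

Each sample and each guess costs $O(\ell\lambda)=O(\ell^2)$ field operations. The total time is $O(\ell^{a+3})\le O(\ell^{\gamma t})$, contradicting Assumption 2. ∎

We will turn mean estimates into guesses using the following fact.

**Lemma B.1.** Let $\delta>0$ and $\|\hat\mu-\delta\mathbf 1_s\|\le\delta\sqrt q/3$. Let $\hat s_\alpha$ maximize $\hat\mu_{\alpha,j}$ over $j$. Then $\hat s$ agrees with $s$ in at least $3q/4$ coordinates.

*Proof.* If $j=\hat s_\alpha\ne s_\alpha$, then $\hat\mu_{\alpha,j}\ge\hat\mu_{\alpha,s_\alpha}$. Hence $\hat\mu_{\alpha,j}^2+(\delta-\hat\mu_{\alpha,s_\alpha})^2\ge\delta^2/2$. So at most $2q/9$ coordinates are wrong. ∎

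The next statement is evidence for Assumption 2 and is not used elsewhere. A *generic* algorithm adaptively forms $\mathbb F_q$-linear combinations of list entries and learns only which of them are equal.

**Proposition B.2.** A generic algorithm that forms $M$ combinations and outputs $t$ positions names only planted positions with probability at most $\ell^{-t}+M^2(\ell^{-(t+1)}+q^{-\lambda})$.

*Proof.* Run the algorithm while answering that formally distinct combinations are always unequal. Its combinations and output are then independent of the instance, so the output is correct with probability at most $\ell^{-t}$.

The true run differs only if one of at most $M^2$ nonzero formal differences vanishes. A difference is uniformly distributed if it involves a non-planted entry. It is also uniform if it involves at most $t$ entries, because any $t$ values of $P$ are independent and uniform. In these cases it vanishes with probability $q^{-\lambda}$. The remaining case requires $t+1$ specified positions to be planted, which has probability at most $\ell^{-(t+1)}$. ∎

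## C Proof of Theorem 3.3

For $\theta\ge0$ and $\iota\in\{\pm1\}$, define
$$\rho_\theta=\Pr[N(0,1)>\theta],\qquad \psi_{\theta,\iota}(x)=\mathbf 1\{\iota x>\theta\}-\rho_\theta .$$
These functions are bounded by $1$ and have mean zero under $N(0,1)$. They satisfy
$$x=\sum_{\iota=\pm1}\iota\int_0^\infty\psi_{\theta,\iota}(x)\,d\theta. \tag{1}$$

### C.1 Approximating the score by high-order products

**Lemma C.1.** There are coefficients $c_{\theta,T}$, for $\theta\ge0$ and $T\subseteq\mathbb F_q$, which vanish unless $|T|>t$ and have the following property. For $x\sim N(0,I_q)$, the function
$$H(x)=\sum_{\iota=\pm1}\iota\int_0^\infty\sum_Tc_{\theta,T}\prod_{\alpha\in T}\psi_{\theta,\iota}(x_\alpha)\,d\theta$$
satisfies
$$\mathbb E\Big|\sum_\alpha x_\alpha-H(x)\Big|\le18t,\qquad 2\int_0^\infty\sum_T|c_{\theta,T}|\,d\theta\le9te^{6q}.$$

*Proof.* Fix $\theta$ and $\iota$. Write $\rho=\rho_\theta\le1/2$, $r=\sqrt\rho$, $\psi_\alpha=\psi_{\theta,\iota}(x_\alpha)$ and $\psi_T=\prod_{\alpha\in T}\psi_\alpha$.

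*A differentiation formula.* Riesz (1914) proved that every trigonometric polynomial $G$ of degree at most $t$ satisfies
$$G'(\omega)=\sum_{i=1}^{2t}\frac{(-1)^{i+1}G(\omega+\omega_i)}{4t\sin^2(\omega_i/2)},\qquad\omega_i=\frac{(2i-1)\pi}{2t}.$$
The absolute values of the weights in this formula sum to $t$.

Let $g$ be a polynomial of degree at most $t$. Apply the formula to $G(\omega)=g(r(1+\cos\omega)/2)$ at the point $\omega\in(0,\pi)$ where the argument of $g$ equals $\rho$. The derivative of that argument has absolute value $\sqrt{\rho(r-\rho)}$. This is at least $\rho^{3/4}/2$, since $r-\rho\ge r/4$.

We obtain nodes $u_i\in[0,r]$ and weights $\nu_i$, independent of $g$ and continuous in $\theta$, such that
$$\sum_i\nu_ig(u_i)=\rho(1-\rho)g'(\rho),\qquad W:=\sum_i|\nu_i|\le2t\rho^{1/4}.$$
Set $\tau_i=(u_i-\rho)/(\rho(1-\rho))$ and $M_j=\sum_i\nu_i\tau_i^j$. Taking $g(u)=(u-\rho)^j$ gives
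$$M_1=1,\qquad M_j=0\quad\text{for }j=0\text{ and }2\le j\le t .$$

*A signed mixture of product densities.* The factor $1+\tau_i\psi_\alpha$ equals $u_i/\rho$ or $(1-u_i)/(1-\rho)$. It is therefore nonnegative, and it has mean one. Hence
$$F:=\sum_i\nu_i\prod_\alpha(1+\tau_i\psi_\alpha)=\sum_\alpha\psi_\alpha+\sum_{|T|>t}M_{|T|}\psi_T$$
satisfies $\mathbb E|F|\le W$.

*Truncation.* Let $J=4eqr$. Define $c_{\theta,T}=-M_{|T|}$ if $t<|T|\le J$, and $c_{\theta,T}=0$ otherwise. These coefficients do not depend on $\iota$.

We have $\mathbb E|\tau_i\psi_\alpha|=2|u_i-\rho|\le2r$. By independence, the terms of $F$ with $|T|>\max(t,J)$ have total $L^1$ norm at most
$$W\sum_{j>J}\binom qj(2r)^j\le W\sum_{j>J}\Big(\frac{2eqr}{j}\Big)^j\le W\sum_{j\ge1}2^{-j}=W.$$
Therefore
$$\mathbb E\Big|\sum_\alpha\psi_\alpha-\sum_Tc_{\theta,T}\psi_T\Big|\le2W. \tag{2}$$
Also $|\tau_i|\le2/r$ and $r\log(1/r)\le1/e$, so
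$$\sum_T|c_{\theta,T}|\le W\,2^q\,2^q\,r^{-J}\le W4^qe^{4q}\le We^{6q}. \tag{3}$$

*Integration.* Since $\rho_\theta\le\frac12e^{-\theta^2/2}$,
$$\int_0^\infty W\,d\theta\le2t\cdot2^{-1/4}\sqrt{2\pi}\le4.5\,t .$$
Integrate (2) and (3) over $\theta$, sum over both signs, and use (1). ∎

### C.2 Planting one product

Write $x_s=(x_{\alpha,s_\alpha})_\alpha$ for the planted coordinates of $x\in\mathbb R^d$.

**Lemma C.2.** Let $|T|>t$ and $\eta\in\{\pm1\}$, and let $\psi=\psi_{\theta,\iota}$. Without knowing $s$, one can transform a sample of $Q_s$ into a vector whose density relative to $N(0,I_d)$ is
$$1+\eta\,2^{-|T|}\prod_{\alpha\in T}\psi(x_{\alpha,s_\alpha}).$$
The transformation takes time $\ell\cdot\mathrm{polylog}(\ell)$.

*Proof.* For $\alpha\in T$, let $g_\alpha=\prod_{\alpha'\in T\setminus\{\alpha\}}(\alpha-\alpha')^{-1}$. By Lagrange interpolation, $\sum_{\alpha\in T}g_\alpha p(\alpha)$ is the coefficient of degree $|T|-1$ in $p$. It is zero because $\deg p<t\le|T|-1$.

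Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Draw signs $(\eta_\alpha)_{\alpha\in T}$ uniformly subject to $\prod_\alpha\eta_\alpha=\eta$. For $\alpha\in T$, set
$$\xi_{\alpha,j}=\eta_\alpha\,\chi(g_\alpha y_{\alpha,j}).$$
For $\alpha\notin T$, let the $\xi_{\alpha,j}$ be fresh uniform signs.

The non-planted signs are uniform and independent of each other and of the planted ones. The product of the planted signs over $T$ equals $\eta\prod_{\alpha\in T}\chi(g_\alpha e_\alpha)$, which has mean $\eta2^{-|T|}$. Every other nonempty product of planted signs has mean zero, because of the $\eta_\alpha$ and the fresh signs.

Finally, draw each $X_{\alpha,j}$ independently with density $(1+\xi_{\alpha,j}\psi(x))\phi(x)$. This is a density because $|\psi|\le1$ and $\psi$ has mean zero. Expanding the product of these densities and averaging over $\xi$ gives the claim. ∎

### C.3 Completing the proof

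Suppose that a protocol as in the theorem exists. Set $t=\lceil(a+3)/\gamma\rceil\le5a/\gamma$. Let $q$ be the largest power of two not exceeding $\log(1/\epsilon)/7$. Then $q>\log(1/\epsilon)/14$, and the bound on $a$ gives $t\le3q/4$. Put $\delta=\epsilon/(20t)$.

*Sampling the contaminated law.* Choose $(\theta,\iota,T)$ according to the sub-probability density $\delta\,2^{|T|}|c_{\theta,T}|$. By Lemma C.1, its total mass is at most
$$\delta\,2^q\cdot9te^{6q}\le\epsilon e^{7q}\le1.$$
Apply Lemma C.2 with $\eta=\iota\,\mathrm{sign}(c_{\theta,T})$. With the remaining probability, output a standard Gaussian vector. The resulting law $R_s$ has density $1+\delta H(x_s)$ relative to $N(0,I_d)$.

*Distance to a shifted Gaussian.* The law $N(\delta\mathbf 1_s,I_d)$ has relative density $\Lambda=\exp(\delta\sum_\alpha x_{\alpha,s_\alpha}-\delta^2q/2)$. Since $\delta q\le1$,
$$\mathbb E\Big(\Lambda-1-\delta\sum_\alpha x_{\alpha,s_\alpha}\Big)^2=e^{\delta^2q}-1-\delta^2q\le(\delta^2q)^2 .$$
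Together with Lemma C.1, this gives
$$\mathrm{TV}\big(R_s,N(\delta\mathbf 1_s,I_d)\big)\le\tfrac12(18t\delta+\delta^2q)\le10t\delta=\epsilon/2. \tag{4}$$

*Simulating the workers.* Draw $X_1,\dots,X_m$ from $R_s$. Give worker $i$ the samples
$$z_{ij}=X_i/\sqrt n+\zeta_{ij}-\bar\zeta_i,\qquad j\in[n],$$
where the $\zeta_{ij}$ are independent standard Gaussian vectors and $\bar\zeta_i$ is their average over $j$. If $X_i$ had law $N(\delta\mathbf 1_s,I_d)$, these samples would be i.i.d. $N(w^\star,I_d)$ with $w^\star=\delta\mathbf 1_s/\sqrt n$.

By (4), we can couple the simulated data with such honest data, independently across workers, so that each worker differs with probability at most $\epsilon/2$. At most $\epsilon m$ workers differ, except with probability $e^{-\epsilon m/6}=o(1)$. An adaptive adversary can implement this coupling. The protocol's guarantee therefore holds on the simulated data with probability at least $2/3-o(1)$.

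*Decoding.* Since $60\cdot5\cdot\sqrt{14}<1200$, the guaranteed error satisfies
$$\frac{c_0\,\epsilon\sqrt{\log(1/\epsilon)}}{a\sqrt n}\le\frac{\epsilon\sqrt q}{60t\sqrt n}=\frac{\delta\sqrt q}{3\sqrt n}.$$
Lemma B.1, applied to $\sqrt n\,\hat w$, recovers at least $3q/4\ge t$ coordinates of $s$. The procedure uses $O(\ell^a)$ samples of $Q_s$ and time $O(\ell^{a+2})$. This contradicts Lemma 3.2. ∎

## D Proof of Theorem 3.4

Set $t=\lceil(a+3)/\gamma\rceil$, so that $c_0/a\le1/(3t)$. In both parts, $q\ge4t/3$ once $\epsilon_0$ is small enough. Given $y\sim Q_s$, define
$$X_{\alpha,j}=\mathbf 1\{y_{\alpha,j}=0\}-1/q .$$
Each entry of $y$ is uniform, so $\mathbb EX=0$.

Let $B$ be the law of $X$ given that the polynomial $p$ is identically zero. This event has probability $\pi_0=q^{-t}$. Let $G$ be the law of $X$ given $p\ne0$. Then $X\sim(1-\pi_0)G+\pi_0B$.

**Means.** Given $p$, the entries of $X$ are independent, and
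$$\Pr[y_{\alpha,s_\alpha}=0\mid p]=\frac1{2q}+\frac12\mathbf 1\{p(\alpha)=0\}.$$
Hence $B$ has mean $b_0\mathbf 1_s$, where $b_0=\frac12-\frac1{2q}\ge\frac14$. Since $\mathbb EX=0$, the law $G$ has mean $-\Delta\mathbf 1_s$, where
$$\Delta=\frac{\pi_0b_0}{1-\pi_0}\ge\frac{\pi_0}4 .$$

**Tails.** By Hoeffding's lemma,
$$\mathbb E\big[e^{\langle u,X-\mathbb E[X\mid p]\rangle}\,\big|\,p\big]\le e^{\|u\|^2/8}.$$
In particular, $B$ is sub-Gaussian.

A nonzero $p$ has fewer than $t$ roots. Over all nonzero $p$, the quantity $\langle u,\mathbb E[X\mid p]\rangle$ therefore lies in an interval of length at most $\sqrt t\,\|u\|$. A second application of Hoeffding's lemma gives
$$\mathbb E_Ge^{\langle u,X-\mathbb E_GX\rangle}\le e^{(t+1)\|u\|^2/8}.$$
Thus $X/\sqrt t$ is sub-Gaussian under $G$.

**Part (a).** Let $q$ be the smallest power of two with $q^{-t}\le\epsilon/(2n)$. Then $\pi_0>2^{-t-1}\epsilon/n$. Give each worker $n$ independent copies of $X/\sqrt t$, and call a worker Byzantine if any of its samples has $p=0$.

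Workers are Byzantine independently, each with probability at most $\epsilon/2$. So there are at most $\epsilon m$ of them with probability $1-o(1)$. Condition on the Byzantine workers and their data. The other workers then hold i.i.d. sub-Gaussian samples with mean $w^\star=-\Delta\mathbf 1_s/\sqrt t$. This is an instance with a static adversary.

For $\epsilon_0$ small enough in terms of $t$,
$$\frac{\Delta\sqrt q}{3\sqrt t}\ge\frac{\pi_0^{1-1/(2t)}}{12\sqrt t}\ge\frac{(\epsilon/n)^{1-1/(2t)}}{24\cdot2^t\sqrt t}\ge(\epsilon/n)^{1-1/(3t)}\ge(\epsilon/n)^{1-c_0/a}.$$
Suppose a protocol has the stated error and running time. Lemma B.1, applied to $-\sqrt t\,\hat w$, recovers at least $t$ coordinates of $s$ with probability at least $2/3-o(1)$. This contradicts Lemma 3.2.

**Part (b).** Let $q$ be the largest power of two with $q^{-t}\ge2\beta$. Then $q>(2\beta)^{-1/t}/2$. Give each worker one copy of $X$, and now call a worker honest if its sample has $p=0$.

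With probability $1-o(1)$, at least $\beta m$ workers are honest. Conditionally on the other workers and their data, the honest samples are i.i.d. from the sub-Gaussian law $B$, with mean $b_0\mathbf 1_s$.

For $\epsilon_0$ small enough in terms of $t$,
$$\frac{b_0\sqrt q}{3}\ge\frac{(2\beta)^{-1/(2t)}}{12\sqrt2}\ge\beta^{-1/(3t)}\ge\beta^{-c_0/a}.$$
A protocol of running time $O(d^a)$ outputs $O(\ell^a)$ candidates. Apply Lemma B.1 to each of them. With probability at least $2/3-o(1)$, one of the resulting guesses agrees with $s$ in at least $t$ coordinates. This again contradicts Lemma 3.2. ∎
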